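# Split Banzhaf: All Banzhaf Values for the Price of One

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators for Banzhaf values face a trade-off. Monte Carlo sampling resolves small values, but spends each evaluation of the set function on one player. Regression methods such as Kernel Banzhaf share every evaluation among all $n$ players, but lose small values in the variation caused by the others. We show that adaptivity removes this trade-off. Our estimator, Split Banzhaf, shares evaluations, yet its error bound for each player depends only on that player's own marginal contributions. For a monotone set function with values in $[0,1]$, it finds every Banzhaf value above $\tau$ to within a factor $1\pm\epsilon$ using $\tilde O((n+1/\tau)/\epsilon^2)$ evaluations. For $\tau\le 1/n$, this is the cost of estimating a single value, up to logarithmic factors. The method extends to arbitrary bounded set functions, to probabilistic values such as Shapley values, and to the influences of any Boolean function. Lower bounds show that the Banzhaf guarantee is nearly optimal, and that non-adaptive estimators can need quadratically more evaluations.

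## 1 Introduction

Banzhaf values measure the power of voters (Banzhaf, 1965), and are now also used to rank features and training examples. Let $v$ be a function on the subsets of $[n]=\{1,\dots,n\}$. The marginal contribution and the Banzhaf value of player $i$ are

$$D_i=v(S\cup\{i\})-v(S),\qquad \phi_i=\mathbb E[D_i],\tag{1}$$

where $S$ is a uniformly random subset of $[n]\setminus\{i\}$. An evaluation of $v$ may require running or retraining a model, so the number of evaluations is the main cost.

Monte Carlo (MC) sampling averages copies of $D_i$ separately for each player (Bachrach et al., 2010). Maximum Sample Reuse (MSR) uses each evaluation for every player (Wang & Jia, 2023). Kernel Banzhaf (Liu et al., 2024) improves on MSR by solving a sampled regression problem. Related estimators handle other values and richer surrogates (Musco & Witter, 2025; Witter et al., 2025; Fumagalli et al., 2026; Li et al., 2026). The guarantees for these sample-reusing methods depend on a global quantity: the range of $v$, or its distance from the surrogate.

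Liu et al. observe two consequences. First, plain MC beats their estimator at ranking *all* features, because many Banzhaf values are near zero. Second, their relative error bound contains a non-additivity parameter $\gamma$, which they believe to be inherent to their method. Even for a voting game in which about half of the coalitions win, $\gamma$ can be nearly $n$, and their bound is then nearly quadratic. This raises the question: *can evaluations be shared among the players without also sharing the error?*

**Our Contributions.** We show that they can. With $m$ evaluations, MC has squared error about $n\operatorname{Var}(D_i)/m$ on player $i$. With $m\ge n$ evaluations, up to logarithmic factors, our estimator has squared error about

$$\frac{\operatorname{Var}(D_i)+n\,(\mathbb E|D_i-\phi_i|)^2}{m}$$

on every player. The first term is the error MC would have if the whole budget went to player $i$. The factor $n$ multiplies only the squared mean absolute deviation, which is far smaller than the variance when a player rarely matters.

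Call an estimate **$(\tau,\epsilon)$-accurate** if

$$|\tilde\phi_i-\phi_i|\le\epsilon\max\{\mathbb E|D_i|,\tau\}\quad\text{for all } i.\tag{2}$$

For monotone $v$ we have $\mathbb E|D_i|=\phi_i$, so (2) gives relative error $\epsilon$ on every value above $\tau$.

| Estimator | Evaluations for (2), with $0\le v\le1$ | At $\tau=1/n$, $\epsilon$ constant |
|---|---|---|
| MC | $\tilde O(n/(\tau\epsilon^2))$ | $\tilde O(n^2)$ |
| MSR | $\tilde O(1/(\tau^2\epsilon^2))$ | $\tilde O(n^2)$ |
| Any non-adaptive estimator (Theorem 4.2) | $\tilde\Omega(\min\{n/\tau,1/\tau^2\})$ | $\tilde\Omega(n^2)$ |
| **Split Banzhaf** (Corollary 3.4) | $\tilde O((n+1/\tau)/\epsilon^2)$ | $\tilde O(n)$ |
| Any estimator (Theorem 4.1) | $\tilde\Omega(\min\{n+1/\tau,1/\tau^2\}/\epsilon^2)$ | $\tilde\Omega(n)$ |

Our results are the following.

1. We simulate one MC sample for all $n$ players, without bias, using $O((1+s)\log n)$ evaluations in expectation. Here $s$ is the expected number of non-zero marginal contributions.
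2. We derive the per-player bound above and extend it to all probabilistic values. For monotone games of constant variance, it gives relative $\ell_1$ and $\ell_2$ error $\epsilon$ from $\tilde O(n/\epsilon^2)$ evaluations, with no dependence on $\gamma$.
3. We determine the number of evaluations needed for (2) up to logarithmic factors, and prove that adaptivity is necessary.

## 2 Background

Throughout, $n\ge2$ and $v:2^{[n]}\to[0,1]$. We write $D_if$ for the variable (1) formed from another set function $f$, and put

$$a_i=\mathbb E|D_i|,\qquad \mu_i=\mathbb E|D_i-\phi_i|,\qquad \sigma_i^2=\operatorname{Var}(D_i).$$

Then $\mu_i\le\sigma_i$, $\mu_i\le 2a_i$ and $\sigma_i^2\le\mathbb E D_i^2\le a_i$. When $v$ is Boolean, $a_i$ is the *influence* of coordinate $i$. A *simple game* is a monotone Boolean set function.

An estimator is *non-adaptive* if it chooses all its sets before seeing any value. It may process the values in any way, so MC, MSR and Kernel Banzhaf are all non-adaptive. The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in the parameters.

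Our bounds contain a parameter $\kappa$. **For Banzhaf values, $\kappa=4$.** Section 3.4 defines it for other values.

## 3 Split Banzhaf

When most marginal contributions are zero, a long random walk passes many of them while we evaluate only its endpoints. If the endpoint values differ, bisection locates a non-zero contribution. This procedure is biased, because it misses changes that cancel. We begin with an exact formula for what is missed.

### 3.1 Random Walk Formulation

Fix a set $U$ of $u\ge1$ players, a set $B\subseteq[n]\setminus U$, and an integer $0\le t<u$. The *layer graph* $G(U,B,t)$ has vertices $B\cup T$, where $T\subseteq U$ and $|T|\in\{t,t+1\}$. Two vertices $S$ and $S\cup\{i\}$ are joined by an edge $e$ with *label* $i$. Put $\Delta f(e)=f(S\cup\{i\})-f(S)$, and call $e$ *sensitive* if $\Delta f(e)\ne0$.

The degrees are $u-t$ and $t+1$, and the edges at a vertex have distinct labels. Simple random walk on this graph is reversible. A *stationary* walk starts at a vertex drawn proportionally to degree, and each of its steps crosses a uniformly random edge.

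For a walk $P$ whose length is a power of two, define a multiset of sensitive edges $\mathrm{Find}(P)$ as follows.

- If $f$ agrees at the two endpoints, it is empty.
- Otherwise, if $P$ is a single edge, it consists of that edge.
- Otherwise, evaluate $f$ at the midpoint and combine the multisets for the two halves.

Reversing $P$ does not change the result. For a function $c$ on edges, write $c[P]=\sum_{e\in\mathrm{Find}(P)}c(e)$.

**Theorem 3.1 (Random Walk Identity).** *Let $L$ be a power of two, and let $c$ vanish on insensitive edges. Let $P_\ell,P'_\ell$ be conditionally independent walks of length $\ell$ from the same stationary vertex. Let $M_\ell$ be the event that $f$ agrees at their final vertices. Then, for a uniform edge $e$,*

$$L\,\mathbb E\,c(e)=\mathbb E\,c[P_L]+\sum_{\ell=1,2,4,\dots,L/2}\frac L\ell\,\mathbb E\big[\mathbb 1_{M_\ell}\,c[P_\ell]\big].\tag{3}$$

*Proof.* By reversibility, the reversal of $P'_\ell$ followed by $P_\ell$ is a stationary walk $P$ of length $2\ell$. The definition of Find gives $c[P]=(1-\mathbb 1_{M_\ell})(c[P_\ell]+c[P'_\ell])$. The two short walks are exchangeable, so

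$$\frac L\ell\,\mathbb E\,c[P_\ell]-\frac L{2\ell}\,\mathbb E\,c[P_{2\ell}]=\frac L\ell\,\mathbb E\big[\mathbb 1_{M_\ell}c[P_\ell]\big].$$

Sum over $\ell$ and use $\mathbb E\,c[P_1]=\mathbb E\,c(e)$. ∎

**Other Uses of Random Walks.** The closest earlier work is on Boolean functions. Ron et al. (2011) use monotone walks to estimate the *total* influence of a monotone function. Chakrabarty & Seshadhri (2018) bisect walks of dyadic lengths to find a violation of monotonicity. They need only a lower bound on the chance of finding an edge, whereas we need unbiased estimates with small variance. Bao et al. (2026) test and estimate the *maximum* influence. Telescoping across scales is the idea behind multilevel Monte Carlo (Giles, 2008), and branching after a rare event is the splitting method of Kahn & Harris (1951).

### 3.2 The Split Banzhaf Algorithm

Sampling each term of (3) once, with weight $L/\ell$, would have large variance. We instead draw one *probe* $P'_\ell$ and $L/\ell$ copies of $P_\ell$, each with weight one. This is affordable because the term vanishes unless the probe's own endpoints have different values, which is unlikely for short probes.

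> **Algorithm 1: Round$(f,U)$**
>
> 1. Draw $j\in U$ uniformly, and draw $S\subseteq[n]\setminus\{j\}$ as in the definition of $D_j$. Let $G=G(U,\,S\setminus U,\,|S\cap U|)$.
> 2. Let $L$ be the largest power of two not exceeding the minimum degree of $G$. Set $J=\lceil |U|/L\rceil$, and start an empty multiset $\mathcal E$.
> 3. Repeat $J$ times, independently:
>    - Add $\mathrm{Find}(P)$ to $\mathcal E$ for a stationary walk $P$ of length $L$.
>    - For each $\ell=1,2,4,\dots,L/2$, draw a fresh stationary walk of length $\ell$, from $x$ to $y_0$. If $f(y_0)\neq f(x)$, draw $L/\ell$ further independent walks of length $\ell$ from $x$. For each such walk $P$ whose final vertex has value $f(y_0)$, add $\mathrm{Find}(P)$ to $\mathcal E$.
> 4. For any desired $g:\mathbb R\to\mathbb R$ with $g(0)=0$, return
> $$Z_i^g=\frac{|U|}{JL}\sum_{e\in\mathcal E\text{ with label }i}g(\Delta f(e)),\qquad i\in U.$$

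A general set function may have no zero marginal contributions, so we round it randomly to a grid of width $h$. A coarse grid makes sensitive edges rare, and a fine grid adds little variance. We refine the grid gradually and retire each player once its edges become sensitive too often. Retired players are still sampled in step 1, but stay fixed along the walks.

> **Algorithm 2: Split Banzhaf**
>
> **Input:** $v$, a budget $m\ge n$, and $\eta,\delta\in(0,1/2]$.
>
> Set $\Lambda=1+\lceil\log_2(2n/\eta)\rceil$, $\;T=\lceil8\ln(3n\Lambda/\delta)\rceil$, $\;R=\lceil1400\,m/\kappa\rceil$, $\;\theta=\kappa/n$.
>
> 1. Let $c_i$ be the median of $T$ samples of $D_i$. Set $r(S)=v(S)-\sum_{i\in S}c_i$ and $U=[n]$.
> 2. For the $\Lambda$ widths $h=2n,\,n,\,n/2,\dots$, while $U\ne\emptyset$:
>    - Run $T$ batches of $R$ calls to Round$(f,U)$. Each call uses $f=h\lfloor r/h+\xi\rfloor$ with a fresh uniform $\xi\in[0,1)$.
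>    - For $i\in U$, let $\tilde d_i$ and $\tilde q_i$ be the medians of the batch averages of $Z_i^g$, for $g(z)=z$ and $g(z)=\mathbb 1[z\ne0]$ respectively.
>    - If $\tilde q_i\ge2\theta$, or if $h$ is the last width, output $\tilde\phi_i=c_i+\tilde d_i$ and remove $i$ from $U$.
>
> A batch that would exceed $72C_0R\kappa\log n$ evaluations is stopped and reports zeros. Here $C_0$ is the constant in Theorem 3.2.

To estimate $a_i$ instead of $\phi_i$, set $c_i=0$ and replace $g(z)=z$ by $g(z)=|z|$. Call the output $\tilde a_i$.

**Time Complexity.** A call to Round generates $O(JL\log(2L))=O(n\log n)$ steps of random walk. The remaining work consists of evaluations, averages and medians.

### 3.3 Approximation Guarantees

Proofs for this section and the next are in Appendix A. First, one call to Round is as good as one MC sample for every player, up to a constant factor in the second moment.

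**Theorem 3.2 (One Round).** *For every $f:2^{[n]}\to\mathbb R$, every $g$ with $g(0)=0$, and every $i\in U$,*

$$\mathbb E Z_i^g=\mathbb E\,g(D_if),\qquad \mathbb E(Z_i^g)^2\le7\,\mathbb E\,g(D_if)^2 .$$

*For an absolute constant $C_0$, the expected number of evaluations is at most*

$$C_0\Big(\kappa+\sum_{j\in U}\Pr[D_jf\ne0]\Big)\log n.$$

Our main theorem needs neither sparsity nor monotonicity.

**Theorem 3.3 (Per-Player Error).** *For every $v:2^{[n]}\to[0,1]$, Algorithm 2 makes $O(m\Lambda\log n\log(n\Lambda/\delta))$ evaluations. With probability at least $1-\delta$,*

$$(\tilde\phi_i-\phi_i)^2\le\frac{n\mu_i^2+\kappa\sigma_i^2}{m}+\eta^2\qquad\text{for all }i.$$

*With the same cost and probability, the variant satisfies $(\tilde a_i-a_i)^2\le(na_i^2+\kappa\,\mathbb ED_i^2)/m+\eta^2$ for all $i$. Null players always receive exactly zero.*

**Corollary 3.4 (Relative Error for Every Player).** *Let $\tau,\epsilon\in(0,1]$. With $\tilde O((n+\kappa/\tau)/\epsilon^2)$ evaluations, Algorithm 2 is $(\tau,\epsilon)$-accurate with probability $1-\delta$. At the same cost, the variant gives $|\tilde a_i-a_i|\le\epsilon\max\{a_i,\tau\}$ for all $i$.*

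In a monotone game, player $i$ is therefore ranked above player $j$ whenever $\phi_i\ge\tau$ and $\phi_j<(1-2\epsilon)\phi_i$. For an arbitrary Boolean function, all influences above $1/n$ are found to within a factor $1\pm\epsilon$ from $\tilde O(n/\epsilon^2)$ evaluations.

**Corollary 3.5 (Relative Error in Norm).** *Let $v$ be monotone, and suppose a bound $\|\boldsymbol\phi\|_1\ge A>0$ is given. With $\tilde O(n(1+\kappa/A)/\epsilon^2)$ evaluations and probability $1-\delta$,*

$$\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|_q\le2\epsilon\|\boldsymbol\phi\|_q\qquad\text{for all }1\le q\le\infty.$$

*For Banzhaf values, $\|\boldsymbol\phi\|_1\ge4\operatorname{Var}(v)$, where the variance is over a uniformly random set.*

For example, one can take $A=1$ in any simple game where half of the coalitions win. To our knowledge, this is the first near-linear bound for estimating the normalized Banzhaf index $\boldsymbol\phi/\|\boldsymbol\phi\|_1$ of such a game in $\ell_1$ from evaluations alone.

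**Comparison of Theoretical Guarantees.** For relative $\ell_2$ error $\epsilon$ with constant probability, the bound of Liu et al. (2024) asks for $O(n\log n+n\gamma/\epsilon^2)$ evaluations, where $\gamma=4\,\mathbb E[v^2]/\|\boldsymbol\phi\|_2^2-1$. The tribes game (Ben-Or & Linial, 1985) has constant variance and all values $\Theta(\log n/n)$. Hence $\gamma=\Theta(n/\log^2n)$, even after subtracting the mean of $v$. Their bound is then nearly quadratic in $n$, while Corollary 3.5 is nearly linear. Regression can still be better when $v$ is a small perturbation of an additive function.

### 3.4 Extension to Probabilistic Values

A probabilistic value is given by weights $p_s\ge0$ such that the numbers $w_s=\binom{n-1}{s}p_s$ sum to one. It is defined by (1), with each set $S$ drawn with probability $p_{|S|}$. Let

$$\kappa(p)=\sum_{s=0}^{n-1}w_s\Big(\frac n{s+1}+\frac n{n-s}\Big)\in[2,2n].$$

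**Theorem 3.6.** *Theorems 3.2 and 3.3 and Corollaries 3.4 and 3.5 hold for every probabilistic value, with any $\kappa\in[\kappa(p),2n]$.*

If each player is included independently with probability $q$, the binomial theorem gives $\kappa(p)\le1/q+1/(1-q)$. This justifies $\kappa=4$ for Banzhaf values and covers weighted Banzhaf values. If $w_s=O(1/n)$, then $\kappa(p)=O(\log n)$. This covers Shapley values, and Beta Shapley values with fixed parameters at least one.

## 4 Lower Bounds

This section concerns Banzhaf values, and its proofs are in Appendix B.

**Theorem 4.1 (All Estimators).** *Let $k=2\lceil\log_2(25/(\tau\epsilon)^2)\rceil$. Suppose that $n\ge2k$, $\epsilon\le1/16$ and $\tau\le1/(6\sqrt k)$. An estimator that is $(\tau,\epsilon)$-accurate with probability $2/3$ on every simple game needs*

$$\Omega\Big(\frac{\min\{n+1/\tau,\;1/\tau^2\}}{k\,\epsilon^2}\Big)$$

*evaluations in the worst case. Achieving (2) for just one specified player needs $\Omega(1/(\sqrt k\,\tau\epsilon^2))$. Estimating the influences of arbitrary Boolean functions as in Corollary 3.4 needs $\Omega((n+1/\tau)/(k\epsilon^2))$.*

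Averaging $2(2\cdot\mathbb 1[i\in S]-1)v(S)$ over uniform sets gives additive error $\tau\epsilon$ for all $i$ from $O(\log n/(\tau\epsilon)^2)$ evaluations, by Hoeffding's inequality. Together with Corollary 3.4, this shows that all three bounds are tight up to logarithmic factors.

**Theorem 4.2 (Non-Adaptive Estimators).** *Let $\beta=1$ for the class of Boolean set functions, and $\beta=n^{-1/2}$ for the class of simple games. There is a constant $c>0$ such that the following holds for large $n$ and $2^{-n/4}\le\tau\le c\beta$. A non-adaptive estimator that is $(\tau,1/4)$-accurate with probability $2/3$ on the class needs*

$$\Omega\Big(\min\Big\{\frac{n}{\tau\log(n/\tau)},\;\frac{\beta}{\tau^2}\Big\}\Big)$$

*evaluations.*

Thus, for general set functions and constant $\epsilon$, no surrogate fitted to a fixed sample improves on the better of MC and MSR by more than logarithmic factors. Adaptivity saves a factor $\tilde\Omega(n)$ at $\tau=1/n$. For simple games it saves the same factor at $\tau=n^{-3/2}$.

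## 5 Conclusion

Adaptive evaluations can be shared among all players while each player keeps an error bound of its own. Once the threshold is below $1/n$, estimating all Banzhaf values costs about as much as estimating one.

Our results are theoretical, and we have not optimized the constants or logarithmic factors. Independent noise in the evaluations increases every $\mu_i$, and the advantage over MC disappears when that noise dominates. We also leave open the best dependence on $\kappa$ for general probabilistic values.

## Appendix A: Split Banzhaf Approximation Guarantees

We work with an arbitrary probabilistic value and $\kappa\in[\kappa(p),2n]$, so these proofs also establish Theorem 3.6.

### A.1 One Repetition

Fix $G$ and $L$ as in Algorithm 1, and fix $i\in U$. Let $g_i(e)=g(\Delta f(e))$ if $e$ has label $i$, and $g_i(e)=0$ otherwise. Let $\rho$ be the fraction of edges of $G$ that are sensitive. Below, $e$ is a uniform edge of $G$.

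**Lemma A.1.** *Let $Y$ be the sum of $g_i$ over the edges added in one repetition of step 3. Then*

$$\mathbb EY=L\,\mathbb E g_i(e),\qquad \operatorname{Var}Y\le6L\,\mathbb E g_i(e)^2 .$$

*The repetition makes at most $2(1+L\rho)(1+\log_2L)$ evaluations in expectation.*

*Proof.* **Mean.** At level $\ell<L$, put $K=L/\ell$. For the analysis, draw the further walks $P^1,\dots,P^K$ whatever the outcome of the probe. Let $y_1,\dots,y_K$ be their final vertices, and set

$$X_b=\mathbb 1[f(y_b)=f(y_0)]\;g_i[P^b].$$

If $f(y_0)=f(x)$, every $X_b$ is zero, because a walk that passes the indicator has equal endpoint values. So the level contributes $\sum_bX_b$ in all cases. Theorem 3.1 now gives the mean.

**Variance.** From any vertex, the next step has label $i$ with probability at most $1/L$. Given $(x,y_0)$, the $X_b$ are therefore i.i.d. and non-zero with probability at most $\ell/L=1/K$. By Cauchy–Schwarz,

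$$\mathbb E[X_1\mid x,y_0]^2\le\mathbb E[X_1^2\mid x,y_0]/K.$$

Hence $\mathbb E(\sum_bX_b)^2\le2K\,\mathbb EX_1^2$. The levels are independent. With the convention $\mathbb 1_{M_L}=1$, we obtain

$$\operatorname{Var}Y\le2\sum_{\ell=1,2,4,\dots,L}\frac L\ell\,\mathbb E\big[\mathbb 1_{M_\ell}\,g_i[P_\ell]^2\big].\tag{4}$$

Let $e_1,\dots,e_\ell$ be the steps of $P_\ell$, and let $N$ of them have label $i$. By Cauchy–Schwarz again,

$$g_i[P_\ell]^2\le N\cdot(g_i^2)[P_\ell]\le(g_i^2)[P_\ell]+\sum_{a\ne b}g_i(e_a)^2\,\mathbb 1[e_b\text{ has label }i].$$

Given the oriented step $e_a$, the later part of the walk and the reversed earlier part are both simple random walks. Each term of the last sum thus has expectation at most $\mathbb Eg_i(e)^2/L$.

Substitute this into (4). By Theorem 3.1 with $c=g_i^2$, the terms containing $(g_i^2)[P_\ell]$ contribute exactly $2L\,\mathbb Eg_i(e)^2$. The remaining terms contribute at most

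$$2\sum_\ell\frac L\ell\cdot\frac{\ell^2}{L}\,\mathbb Eg_i(e)^2\le4L\,\mathbb Eg_i(e)^2 .$$

**Evaluations.** A probe of length $\ell$ has different endpoint values with probability at most $\ell\rho$. The endpoints at each level therefore cost at most $2+(L/\ell)\ell\rho=2+L\rho$ evaluations in expectation.

If an interval has different endpoint values, so does one of its halves. Every midpoint evaluated by Find thus belongs to a dyadic interval that contains a returned step. So Find makes at most $\log_2L$ further evaluations per returned edge. By the formula for the mean, applied to the indicator of sensitivity and summed over labels, the expected number of returned edges is $L\rho$. Adding these costs proves the lemma. ∎

### A.2 Proof of Theorem 3.2

Write $u=|U|$. Step 1 draws each edge of $G(U,B,t)$ with the same probability $p_{|B|+t}/u$. Given $G$, the drawn edge $e$ is therefore uniform in $G$, and its label is uniform in $U$. Lemma A.1 and $JL\ge u$ give

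$$\mathbb E[Z_i^g\mid G]=u\,\mathbb E[g_i(e)\mid G],\qquad \operatorname{Var}(Z_i^g\mid G)\le6u\,\mathbb E[g_i(e)^2\mid G].$$

Since $g_i$ is supported on a $1/u$ fraction of the edges, the squared conditional mean is at most $u\,\mathbb E[g_i(e)^2\mid G]$. Averaging over $G$ gives both moment claims, because

$$u\,\mathbb Eg_i(e)=\mathbb Eg(D_if),\qquad u\,\mathbb Eg_i(e)^2=\mathbb Eg(D_if)^2 .$$

Given $G$, the expected cost is $O((J+JL\rho)\log n)$. We have $JL\le2u$ and $\mathbb E[u\rho]=\sum_{j\in U}\Pr[D_jf\ne0]$. Also

$$J\le\frac{2u}L\le4\Big(\frac u{t+1}+\frac u{u-t}\Big).$$

To bound the expectation, condition on $|S|=s$, which has probability $w_s$. A set $Q$ of size $s+1$ equals $S\cup\{j\}$ with probability $|Q\cap U|/(u\binom{n-1}s)$, and then $t+1=|Q\cap U|$. A set $Q$ of size $s$ equals $S$ with probability $|U\setminus Q|/(u\binom{n-1}s)$, and then $u-t=|U\setminus Q|$. Summing over $Q$,

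$$\mathbb E\Big[\frac u{t+1}\,\Big|\,s\Big]\le\frac{\binom n{s+1}}{\binom{n-1}s}=\frac n{s+1},\qquad \mathbb E\Big[\frac u{u-t}\,\Big|\,s\Big]\le\frac{\binom ns}{\binom{n-1}s}=\frac n{n-s}.$$

Thus $\mathbb EJ\le4\kappa$, which proves the cost bound. ∎

### A.3 Proof of Theorem 3.3

Since $\kappa\le2n\le2m$, we have $R\kappa=O(m)$. The cap on each batch gives the stated number of evaluations. A null player has $c_i=0$ and no sensitive edges, so its output is zero.

Suppose each of $T$ independent estimates lies in a fixed interval with probability at least $3/4$. By Hoeffding's inequality, their median misses the interval with probability at most $e^{-T/8}\le\delta/(3n\Lambda)$. The algorithm computes at most $3n\Lambda$ medians. We analyze each stage conditionally on the success of all earlier stages, so the total failure probability is at most $\delta$.

**Centering.** Markov's inequality gives $|D_i-\phi_i|\le4\mu_i$ with probability at least $3/4$. We may therefore assume $|c_i-\phi_i|\le4\mu_i$. Since $D_ir=D_i-c_i$, we have $|D_ir|\le2$ and

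$$\bar a_i:=\mathbb E|D_ir|\le5\mu_i,\qquad \bar b_i:=\mathbb E(D_ir)^2\le17\sigma_i^2.\tag{5}$$

**Rounding.** Consider an edge with $\Delta r=d$. Over the choice of $\xi$, the difference $\Delta f$ takes the values $h\lfloor d/h\rfloor$ and $h\lceil d/h\rceil$, and has mean $d$. Consequently

$$\mathbb E|\Delta f|=|d|,\qquad \mathbb E(\Delta f)^2\le d^2+h|d|,\qquad \Pr[\Delta f\ne0]=\min\{1,|d|/h\}.$$

Put $q_i(h)=\mathbb E\min\{1,|D_ir|/h\}$. Then $q_i(h)\le\bar a_i/h$ and $q_i(h/2)\le2q_i(h)$.

**Invariant.** We claim that $q_i(h)\le8\theta$ for every player in $U$ at width $h$. Initially $q_i(2n)\le1/n\le\theta$.

Suppose the claim holds at width $h$. Apply Theorem 3.2 conditionally on $\xi$, and then average. An uncapped batch has expected cost at most $9C_0R\kappa\log n$, so it is stopped with probability at most $1/8$. Chebyshev's inequality with failure probability $1/8$, followed by the median bound, gives

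$$(\tilde d_i-\mathbb ED_ir)^2\le\frac{56(\bar b_i+h\bar a_i)}R,\qquad (\tilde q_i-q_i(h))^2\le\frac{56\,q_i(h)}R\le\frac{\theta\,q_i(h)}4.\tag{6}$$

The last step uses $R\ge1400/\theta$. If $q_i(h)\ge4\theta$, then (6) gives $\tilde q_i\ge2\theta$, and the player retires. Every remaining player thus has $q_i(h/2)\le8\theta$, which proves the claim.

**Error at retirement.** There are two cases.

- If $\tilde q_i\ge2\theta$, then (6) forces $q_i(h)\ge\theta$. Hence $h\le n\bar a_i/\kappa$.
- Otherwise $h$ is the last width, so $h\le\eta$ and $\kappa h\bar a_i\le n(\bar a_i^2+\eta^2)$.

In both cases $\kappa h\bar a_i\le n\bar a_i^2+m\eta^2$. Since $56/R\le\kappa/(25m)$, (6) yields

$$(\tilde\phi_i-\phi_i)^2\le\frac1{25}\Big(\frac{n\bar a_i^2+\kappa\bar b_i}m+\eta^2\Big).$$

Now apply (5). For the variant, the same argument applies with $r=v$ and $g(z)=|z|$, because rounding also preserves the mean absolute difference. ∎

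### A.4 Proofs of the Corollaries

*Proof of Corollary 3.4.* Put $\lambda_i=\max\{a_i,\tau\}$. Both numerators in Theorem 3.3 are at most $4na_i^2+\kappa a_i\le(4n+\kappa/\tau)\lambda_i^2$. Take $m=\lceil2(4n+\kappa/\tau)/\epsilon^2\rceil$ and $\eta=\epsilon\tau/2$. ∎

*Proof of Corollary 3.5.* Apply Corollary 3.4 with $\tau=A/n$. Then $|\tilde\phi_i-\phi_i|\le\epsilon(\phi_i+\tau)$, and Hölder's inequality gives $\|\tau\mathbf 1\|_q=An^{1/q-1}\le\|\boldsymbol\phi\|_q$. For Banzhaf values, $0\le D_i\le1$ and the Poincaré inequality on the cube give $\|\boldsymbol\phi\|_1\ge\sum_i\mathbb ED_i^2\ge4\operatorname{Var}(v)$. ∎

## Appendix B: Lower Bound Proofs

In this appendix, $m$ is the number of evaluations made by the estimator.

### B.1 Proof of Theorem 4.1

As in Ron et al. (2011), we hide games in one layer of a small threshold function. Reserve $k$ *address* players. Let $v(S)=0$ if $S$ contains fewer than $k/2$ of them, and $v(S)=1$ if it contains more. If its address players form a set $a$ of size exactly $k/2$, let $v(S)=F_a(S)$, where $F_a$ is a Boolean function of the other players. If every $F_a$ is monotone, so is $v$.

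There are $M=\binom k{k/2}\ge2^{k/2}\ge25/(\tau\epsilon)^2$ such addresses. Their total probability is $\omega=M/2^k\ge1/\sqrt{2k}\ge4\tau$. For a non-address player,

$$\phi_i(v)=\frac\omega M\sum_a\phi_i(F_a).$$

**Reduction to testing.** Suppose that two distributions over games satisfy, for some player $i$ and some $\lambda\ge\tau$,

$$\phi_i\le\lambda(1+\epsilon)\ \text{ under the first},\qquad \phi_i\ge\lambda(1+7\epsilon)\ \text{ under the second},\tag{7}$$

each with probability at least $0.99$. Comparing an accurate estimate with $\lambda(1+3\epsilon)$ identifies the distribution with probability at least $0.66$. The two laws of the estimator's seed and transcript then have total variation distance at least $0.3$. By Pinsker's inequality, their KL divergence is at least $0.18$. This divergence is an average over seeds, so it suffices to bound it above for deterministic estimators.

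**The term $1/\tau$.** Fix a non-address player $i$, and let $F_a(S)=z_a\mathbb 1[i\in S]$. The bits $z_a$ are independent, with mean $\alpha=\tau/\omega\le1/4$ under the first distribution and $\alpha(1+8\epsilon)$ under the second. Chebyshev's inequality gives (7) with $\lambda=\tau$.

Each evaluation depends on at most one bit $z_a$. By the chain rule, the divergence is $O(m\alpha\epsilon^2)$. Hence $m=\Omega(\omega/(\tau\epsilon^2))$, even for this one player.

**The term $n$.** Let $d$ be the largest odd integer with $d\le\min\{n/4,\,\omega^2/(8\tau^2)\}$. Take $2d$ non-address players $(i,+1)$ and $(i,-1)$, for $i\in[d]$. Given $z_a\in\{\pm1\}^d$, let $F_a$ be the majority vote of the players $(i,z_{a,i})$. Each voter in this majority has Banzhaf value $b\ge1/\sqrt{2d}$.

Under $\mathcal P_0$, all signs are independent and uniform. Under $\mathcal P_i$, the signs $z_{a,i}$ instead have mean $8\epsilon$. Chebyshev's inequality gives (7) for player $(i,+1)$, with $\lambda=\omega b/2\ge\tau$. So the divergences $\mathrm{KL}_i$ from the transcript law under $\mathcal P_0$ to that under $\mathcal P_i$ sum to at least $0.18d$.

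We bound this sum by an argument in the style of communication-constrained estimation (Han et al., 2018). Each answer depends on at most one vector $z_a$. The choices consistent with a transcript therefore form a product $\prod_aR_a$, with $R_a\subseteq\{\pm1\}^d$. Let $x_{a,i}$ be the average of coordinate $i$ over $R_a$. The likelihood ratio of the transcript under $\mathcal P_i$ relative to $\mathcal P_0$ is $\prod_a(1+8\epsilon x_{a,i})$.

We have $\mathbb E_0x_{a,i}=0$, and $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$. Hence

$$\mathrm{KL}_i\le64\epsilon^2\,\mathbb E_0\sum_ax_{a,i}^2 .$$

A sign with mean $x$ has entropy at most $\ln2-x^2/2$. Subadditivity of entropy, as in Impagliazzo et al. (2014), gives

$$\sum_ix_{a,i}^2\le2\ln(2^d/|R_a|).$$

The sum $\sum_a\ln(2^d/|R_a|)$ is the negative log-probability of the transcript under $\mathcal P_0$. Its expectation is the entropy of at most $m$ binary answers, so it is at most $m\ln2$. Therefore $0.18d\le128\epsilon^2m\ln2$, that is,

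$$m=\Omega\big(\min\{n,\,1/(k\tau^2)\}/\epsilon^2\big).$$

The two bounds give the first claim, since $\min\{n+1/\tau,1/\tau^2\}\le1/\tau+\min\{n,1/\tau^2\}$.

For influences, the first family applies unchanged. In the second, replace majority by parity and take $d=\lfloor n/4\rfloor$. The same argument applies to influences with $b=1$, and gives $m=\Omega(n/\epsilon^2)$. ∎

### B.2 Proof of Theorem 4.2

We plant a player behind a random function of a hidden set of coordinates. Bao et al. (2026) use a related construction. Identify sets with vectors $x\in\{\pm1\}^n$. Draw a uniform subset $H\subseteq[n]$ conditioned on $n/3\le|H|\le2n/3$, and then a uniform player $i\notin H$. For large $n$, the conditioning increases probabilities by at most a factor of two.

Call $x_H$ the *pattern* of $x$. For Boolean set functions, call every pattern *open*. For simple games, call a pattern open if $\sum_{j\in H}x_j\in\{0,1\}$. These patterns form a single layer, and we set $v=0$ below it and $v=1$ above it.

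In both cases, the fraction $\beta_H$ of open patterns is $\Theta(\beta)$. Moreover, any fixed $x$ has an open pattern with probability $O(\beta)$. Indeed, before conditioning, $\sum_{j\in H}x_j$ is a shifted $\mathrm{Bin}(n,1/2)$ variable.

Put $\alpha=2\tau/\beta_H$, which is at most one if $c$ is small. Define two games, choosing independently for each open pattern.

- In the *null* game, $v$ is a uniformly random constant bit on that pattern.
- In the *planted* game, $v(x)=\mathbb 1[x_i=1]$ on that pattern with probability $\alpha$. Otherwise it is a uniformly random constant bit.

Both games belong to the required class. In the null game, $i$ is a null player. In the planted game, $\phi_i=a_i$, and $2^{|H|}\phi_i$ is binomial with mean $2\tau2^{|H|}\ge2^{n/12}$. So $\phi_i\ge\tau$ with probability at least $0.99$. Comparing $\tilde\phi_i$ with $\tau/2$ therefore distinguishes the games. The total variation distance between the two laws of the answers, averaged over $H$, $i$ and the estimator's seed, is at least $0.3$.

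Now fix any $m$ queries, and group those with open patterns by pattern. Given $(H,i)$, different groups have independent answers. Call a group *mixed* if it contains both values of $x_i$. A mixed group contributes at most $\alpha$ to the total variation distance. Any other group reveals one bit, of mean $1/2$ or $(1\pm\alpha)/2$, and has KL divergence at most $\alpha^2$. Let $N$ be the number of queries with open patterns. By Pinsker's inequality, the distance is at most

$$\alpha\cdot\#\{\text{mixed groups}\}+\alpha\sqrt N,\qquad\text{where }\mathbb EN=O(\beta m).$$

Put $D=\log_2(100m^2)$. Two queries share a pattern only if $H$ avoids every coordinate on which they differ. By a union bound, with probability at least $0.99$, all queries that share a pattern are within Hamming distance $D$.

On that event, compare each query in a group with the group's first query. A group of $s$ queries is then mixed for at most $sD$ choices of $i$. Averaged over $i$, the number of mixed groups is at most $3DN/n$. Altogether,

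$$0.3\le0.01+O\Big(\frac{\tau m\log(2m)}n\Big)+O\big(\tau\sqrt{m/\beta}\big).$$

One of the last two terms must be bounded below by a constant, which proves the theorem. ∎
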